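# A SHORT PROOF OF SUPERLINEAR CONVERGENCE FOR THE HYBRID SEMISMOOTH QUASI-NEWTON METHOD WITH COMPACT INITIAL ERROR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid method of Mannel and Rund solves $F(G(q))+\hat G(q)=0$ by combining generalized derivatives of the semismooth maps $G$ and $\hat G$ with a Broyden-like approximation of the derivative of the smooth map $F$, whose domain is a Hilbert space. We give a short, self-contained proof of their two theorems on q-superlinear convergence. We keep their assumptions, which include a compact initial derivative error, update parameters bounded away from $0$ and $2$, and an invertibility condition. The proof writes the derivative error as a sum of compact operators multiplied by products of relaxed projections, and passes to the limit term by term. In the theorem that presupposes q-linear convergence of the iterates, we also show that r-linear convergence is enough.

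**Key words.** Semismooth Newton-type methods, Broyden's method, superlinear convergence, compact operators, relaxed projections

**AMS subject classifications.** 47J25, 49M15, 65J15, 90C53

## 1. Introduction.

Superlinear convergence of Broyden's method is harder to obtain in infinite than in finite dimensions, and nonsmoothness adds a second obstacle. Mannel and Rund [10] overcame both for the problem

$$\text{(P)}\qquad H(q):=F(G(q))+\hat G(q)=0 .$$

Here $Q,V$ are Banach spaces, $U$ is a Hilbert space, $G:Q\to U$ and $\hat G:Q\to V$ are semismooth at a solution $\bar q$, and $F:U\to V$ is smooth at $\bar u:=G(\bar q)$. Their method uses generalized derivatives of $G$ and $\hat G$, and Broyden-like approximations $B_k$ in place of $F'$. Applications to optimal control are treated in [9].

The main results of [10] are Theorems 4.16 and 4.17. (All statement numbers and comparisons refer to the preprint version.) Both require the regularity in Assumption 3.1 below, update parameters bounded away from $0$ and $2$, and compactness of $E_0$, where $E_k:=B_k-F'(\bar u)$. They assert that

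- q-linearly convergent iterates converge q-superlinearly, provided that one of two invertibility conditions holds;
- if the generalized derivative of $H$ is uniformly invertible near $\bar q$, then every run started close enough to $(\bar q,F'(\bar u))$ terminates or converges q-superlinearly.

We reprove both statements in full, as Theorems 4.3 and 4.4. In the first we weaken q-linear to r-linear convergence. The argument of [10] needs the q-linear rate, cf. [10, Remark 4.7].

The central task is the Dennis–Moré condition [4], which says that $E_kz^k\to0$ for the normalized steps $z^k$ in $U$. In [10] it is obtained in two stages. A perturbed scalar recursion first shows that $E_kz^k\to0$ weakly. A covering argument then places these vectors in a compact subset of $V$. We replace both stages by solving the linear recursion for $E_k$. In the resulting formula, each term of $E_kz^k$ is a fixed compact operator applied to a weakly null sequence, and the norms of these operators are summable. This has two benefits.

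- Lemma 2.3, whose proof takes a few lines, replaces Lemmas 2.14, 2.17, 4.6, 4.10 and 4.11 of [10]. No functionals on $V$, perturbed square-root estimates or compact sets have to be handled.
- The local theorem then follows from a single identity for the error. It does not need the intermediate Theorem 4.14 of [10], or Lemmas 2.18, 4.8, 4.9 and 4.12 there.

We now relate the proof to earlier work. Local convergence by bounded deterioration is classical [3, 2], and our Theorem 4.1 is that argument, phrased with one nonincreasing quantity. For smooth equations in Hilbert space, weak superlinear convergence goes back to Sachs [11], and norm superlinear convergence for compact $E_0$ to Griewank [5]. Kelley and Sachs [7] simplified the proof of the latter by means of collective compactness. Theirs is the simplest earlier argument that we know, and we compare with the generalized form of it given in [10]. It also iterates the recursion for $E_k$, but only to enclose images of the unit ball. We keep the products of projections that this enclosure discards. See [1] for generalized equations and [6] for a finite-dimensional predecessor of the hybrid method.

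Two further ingredients are borrowed. The norm identity (2.2) is standard for both Broyden's and Kaczmarz's method. For the unrelaxed update, the weakly null sequences in Lemma 2.3 are the auxiliary sequences of Kwapień and Mycielski [8], which are known to be Bessel sequences, cf. [12]. Also, the telescoping sum in case a) of Proposition 4.2 is a summed form of the recursion in the proof of [10, Theorem 4.14]. None of these works is needed to check our proofs.

Section 2 contains the definitions and the key lemma. Section 3 states the method and the assumptions and derives two identities. The convergence theorems are proved in section 4, and section 5 concludes.

## 2. Preliminaries.

### 2.1. Notation.

All spaces are real, every norm is written $\|\cdot\|$, and $(\cdot,\cdot)$ is the scalar product of $U$. For $z\in U$ and an element $w$ of a normed space, $w\otimes z$ is the operator $h\mapsto(z,h)w$. Its norm is $\|w\|\|z\|$.

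A sequence with errors $e_k>0$ converges *q-linearly* if $e_{k+1}\le\beta e_k$ for some $\beta\in(0,1)$ and all large $k$. It converges *r-linearly* if $e_k=O(\beta^k)$ for some $\beta\in(0,1)$, and *q-superlinearly* if $e_{k+1}=o(e_k)$.

We use two textbook facts. First, compact operators map weakly null sequences to norm null sequences. Second, let $S,T$ be bounded operators between Banach spaces, with $S$ invertible, $\|S^{-1}\|\le\kappa$ and $\|T-S\|\le1/(2\kappa)$. Then, by the Neumann series, $T$ is invertible and $\|T^{-1}\|\le2\kappa$.

### 2.2. Semismoothness and strict differentiability.

The following notions are those of [10]; for the first see also [13].

**Definition 2.1.** Let $X,Y$ be normed spaces. Let $\Psi:X\to Y$ be continuous near $\bar x$, and let $\partial\Psi(x)\subset\mathcal L(X,Y)$ be nonempty for each $x$. Then $\Psi$ is *semismooth at* $\bar x$ if
$$\sup_{M\in\partial\Psi(x)}\|\Psi(x)-\Psi(\bar x)-M(x-\bar x)\|=o(\|x-\bar x\|)\qquad\text{as }x\to\bar x .$$

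**Definition 2.2.** Let $\eta>0$. A map $F:U\to V$ is *$\eta$-strictly differentiable at* $\bar u$ if, for some $F'(\bar u)\in\mathcal L(U,V)$ and $C_F,\delta_F>0$,
$$\|F(u')-F(u)-F'(\bar u)(u'-u)\|\le C_F\|u'-u\|\max\{\|u'-\bar u\|,\|u-\bar u\|\}^\eta \tag{2.1}$$
whenever $\|u-\bar u\|<\delta_F$ and $\|u'-\bar u\|<\delta_F$.

### 2.3. Perturbed products of relaxed projections.

For $k\ge0$ let $\sigma_k\in[0,2]$, and let $z^k\in U$ be a unit vector or zero. The operator
$$P_k:=I-\sigma_k\,z^k\otimes z^k$$
is self-adjoint. Expanding the square gives
$$\|P_kh\|^2=\|h\|^2-\sigma_k(2-\sigma_k)(z^k,h)^2\qquad\text{for all }h\in U, \tag{2.2}$$
so $\|P_k\|\le1$. The next lemma is the only place where compactness is exploited.

**Lemma 2.3.** *Suppose that $\inf_k\sigma_k(2-\sigma_k)>0$. Let $E_0,R_0,R_1,\ldots\in\mathcal L(U,V)$ be compact with $\sum_k\|R_k\|<\infty$, and let $E_{k+1}=E_kP_k+R_k$. Then $(E_k)$ is bounded and $\|E_kz^k\|\to0$.*

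*Proof.* Put $R_{-1}:=E_0$, $T_{k,k}:=I$, and $T_{j,k}:=P_jP_{j+1}\cdots P_{k-1}$ for $j<k$. By induction,
$$E_k=\sum_{j=0}^{k}R_{j-1}T_{j,k}. \tag{2.3}$$
Since $\|T_{j,k}\|\le1$, the sequence $(E_k)$ is bounded.

Fix $j\ge0$ and $h\in U$, and set $h^k:=T_{j,k}^*h$ for $k\ge j$. Then $h^{k+1}=P_kh^k$, so $\|h^k\|$ is nonincreasing and hence convergent. By (2.2),
$$\sigma_k(2-\sigma_k)\,(T_{j,k}z^k,h)^2=\|h^k\|^2-\|h^{k+1}\|^2\to0\qquad\text{as }k\to\infty .$$
Thus $T_{j,k}z^k\to0$ weakly, and compactness gives $\|R_{j-1}T_{j,k}z^k\|\to0$ for each fixed $j$. Now (2.3) yields $\limsup_k\|E_kz^k\|\le\sum_{j>J}\|R_{j-1}\|$ for every $J$. Let $J\to\infty$. ∎

## 3. Problem setting, method, assumptions, consequences.

### 3.1. Problem setting and algorithm.

From now on $Q,U,V$ and $F,G,\hat G,H$ are as in (P). We restate the method of [10], writing $u^k:=G(q^k)$.

> **Algorithm 1.** Given $q^0\in Q$, $B_0\in\mathcal L(U,V)$ and $0\le\sigma_{\min}\le\sigma_{\max}\le2$, repeat for $k=0,1,2,\ldots$
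>
> 1. Stop if $H(q^k)=0$.
> 2. Pick $M_k\in\partial G(q^k)$ and $\hat M_k\in\partial\hat G(q^k)$, and form $\tilde M_k:=B_kM_k+\hat M_k$.
> 3. Find $q^{k+1}$ with $\tilde M_k(q^{k+1}-q^k)=-H(q^k)$.
> 4. Set $s_u^k:=u^{k+1}-u^k$ and $y^k:=F(u^{k+1})-F(u^k)$, and pick $\sigma_k\in[\sigma_{\min},\sigma_{\max}]$.
> 5. If $s_u^k=0$, keep $B_{k+1}:=B_k$. Otherwise set $B_{k+1}:=B_k+\sigma_k\|s_u^k\|^{-2}(y^k-B_ks_u^k)\otimes s_u^k$.

We call the algorithm *well-defined* if every $\tilde M_k$ that it forms is invertible. An *infinite run* is any sequence that obeys these rules and never stops. We do not presuppose that its operators $\tilde M_k$ are invertible.

### 3.2. Assumptions and consequences.

The following hypotheses are Assumptions 3.1 and 3.3 of [10]. Our constant $\kappa$ is called $C_{\bar M^{-1}}$ there.

**Assumption 3.1.** The point $\bar q$ solves (P), and

- $G$ and $\hat G$ are semismooth at $\bar q$;
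- for some $C_M>0$, all $M\in\partial G(q)$ satisfy $\|M\|\le C_M$ when $q\ne\bar q$ is near $\bar q$;
- $F$ is $\eta$-strictly differentiable at $\bar u:=G(\bar q)$.

We abbreviate $A:=F'(\bar u)$ and define $\partial H(q):=\{AM+\hat M:\ M\in\partial G(q),\ \hat M\in\partial\hat G(q)\}$.

**Assumption 3.2.** In addition to Assumption 3.1, for some $\kappa>0$, all $\bar M\in\partial H(q)$ are invertible with $\|\bar M^{-1}\|\le\kappa$ when $q\ne\bar q$ is near $\bar q$.

Along a run we write
$$x^k:=q^k-\bar q,\qquad e_k:=\|x^k\|,\qquad v^k:=u^k-\bar u,\qquad E_k:=B_k-A,$$
$$\bar M_k:=AM_k+\hat M_k\in\partial H(q^k),\qquad \rho^k:=H(q^k)-\bar M_kx^k .$$
We let $z^k:=s_u^k/\|s_u^k\|$, with $z^k:=0$ if $s_u^k=0$, and define $P_k$ as in section 2.3. Note that $e_k>0$ unless the algorithm stops at $q^k$.

**Lemma 3.3.** *Under Assumption 3.1 the following hold.*

*1) As $q\to\bar q$, uniformly in $M\in\partial G(q)$ and $\bar M\in\partial H(q)$,*
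$$G(q)-\bar u=M(q-\bar q)+o(\|q-\bar q\|),\qquad H(q)=\bar M(q-\bar q)+o(\|q-\bar q\|).$$
*Moreover, $\|G(q)-\bar u\|\le L\|q-\bar q\|$ near $\bar q$, where $L:=C_M+1$.*

*2) Every completed iteration satisfies*
$$\tilde M_kx^{k+1}=E_kM_kx^k-\rho^k, \tag{3.1}$$
$$E_{k+1}=E_kP_k+R_k, \tag{3.2}$$
*with an operator $R_k$ of rank at most one. There are $C,r>0$, independent of the run, such that*
$$\|R_k\|\le C\max\{e_k,e_{k+1}\}^\eta\qquad\text{whenever }\max\{e_k,e_{k+1}\}<r. \tag{3.3}$$

*Proof.* **Proof of 1):** The first expansion is the semismoothness of $G$. Together with $\|M\|\le C_M$ it gives the bound with constant $L$. Hence, by (2.1),
$$F(G(q))-F(\bar u)=A(G(q)-\bar u)+O(\|q-\bar q\|^{1+\eta})=AM(q-\bar q)+o(\|q-\bar q\|).$$
Add the corresponding expansion of $\hat G$ and use $H(\bar q)=0$.

**Proof of 2):** Step 3 reads $\tilde M_kx^{k+1}=\tilde M_kx^k-H(q^k)$. Since $\tilde M_k=\bar M_k+E_kM_k$, this is (3.1).

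If $s_u^k=0$, then (3.2) holds with $R_k=0$. Otherwise, inserting $y^k-B_ks_u^k=(y^k-As_u^k)-E_ks_u^k$ into step 5 gives (3.2) with
$$R_k=\sigma_k\,\frac{y^k-As_u^k}{\|s_u^k\|}\otimes z^k .$$
Choose $r\le\delta_F/L$ so small that the bound in 1) holds for $\|q-\bar q\|<r$. Then (2.1) gives (3.3) with $C:=2C_FL^\eta$. ∎

## 4. Convergence analysis.

### 4.1. Linear convergence.

The local theorem requires that the iteration be well-defined and linearly convergent. We therefore include a proof of [10, Theorem 4.2, part 1)].

**Theorem 4.1.** *Let Assumption 3.2 hold, let $\beta\in(0,1)$, and put $\theta:=\beta/(4\kappa C_M)$. There are $\delta,\varepsilon>0$ such that, if $e_0<\delta$ and $\|E_0\|<\varepsilon$, Algorithm 1 is well-defined and each iteration that does not stop satisfies*
$$\|E_k\|\le\theta,\qquad\|\tilde M_k^{-1}\|\le2\kappa,\qquad e_{k+1}\le\beta e_k .$$

*Proof.* By Assumption 3.2 and Lemma 3.3 we may decrease $r$ so that $0<e_k<r$ implies
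$$\|M_k\|\le C_M,\qquad\|\bar M_k^{-1}\|\le\kappa,\qquad\|\rho^k\|\le\frac{\beta}{4\kappa}\,e_k .$$
Set $\Phi_k:=\|E_k\|+Ce_k^\eta/(1-\beta^\eta)$. For small $\delta$ and $\varepsilon$ we have $e_0<r$ and $\Phi_0\le\theta$.

Suppose that $e_k<r$, $\Phi_k\le\theta$ and $H(q^k)\ne0$. Then $\|\tilde M_k-\bar M_k\|=\|E_kM_k\|\le\beta/(4\kappa)$, so $\tilde M_k$ is invertible with $\|\tilde M_k^{-1}\|\le2\kappa$. By (3.1),
$$e_{k+1}\le2\kappa\Big(\frac{\beta}{4\kappa}+\frac{\beta}{4\kappa}\Big)e_k=\beta e_k<r .$$
Now (3.2) and (3.3) give
$$\Phi_{k+1}\le\|E_k\|+Ce_k^\eta+\frac{C\beta^\eta e_k^\eta}{1-\beta^\eta}=\Phi_k\le\theta ,$$
which completes the induction. ∎

### 4.2. Superlinear convergence.

#### 4.2.1. The error estimate.

The two invertibility conditions of [10, Theorem 4.16] are as follows.

**a)** The operators $\tilde M_k$ are invertible and $\sup_k\|\tilde M_k^{-1}\|<\infty$.

**b)** Assumption 3.2 holds and
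$$\limsup_{k\to\infty}\frac{\|E_k(M_k-M_{k+1})x^{k+1}\|}{e_{k+1}}<\frac1\kappa .$$

We compare the errors with a majorant $(m_k)$. For the results of [10] only the case $m_k=e_k$ is needed.

**Proposition 4.2.** *Let Assumption 3.1 hold. Consider an infinite run with $\sigma_{\min},\sigma_{\max}\in(0,2)$ and compact $E_0$ that satisfies a) or b). Suppose that, for some $\beta\in(0,1)$ and some real sequence $(m_k)$, we have $e_k\le m_k$ and $m_{k+1}\le\beta m_k$ for all large $k$. Then $e_{k+1}=o(m_k)$.*

*Proof.* The errors decay geometrically, so $\sum_k\|R_k\|<\infty$ by (3.3). Lemma 2.3, applied to (3.2), shows that $(E_k)$ is bounded and that $E_kz^k\to0$.

By Lemma 3.3, the vectors $v^k$, $v^{k+1}$ and $s_u^k=v^{k+1}-v^k$ are $O(m_k)$. The same lemma gives $M_kx^k=v^k+o(m_k)$ and $\rho^k=o(m_k)$. Therefore (3.1) becomes
$$\tilde M_kx^{k+1}=E_kv^k+o(m_k). \tag{4.1}$$

**Case a):** It suffices to show that $d^k:=E_kv^k$ is $o(m_k)$. By (3.2),
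$$d^{k+1}-d^k=E_k(P_kv^{k+1}-v^k)+R_kv^{k+1}.$$
The vector $P_kv^{k+1}-v^k=s_u^k-\sigma_k(z^k,v^{k+1})z^k$ is a multiple of $z^k$ and has length $O(m_k)$. Since $E_kz^k\to0$ and $\|R_k\|\to0$, there is a null sequence $(\tau_k)$ with $\|d^{k+1}-d^k\|\le\tau_km_k$ for large $k$. As $d^k\to0$, telescoping gives, for large $k$,
$$\|d^k\|\le\sum_{j\ge k}\tau_jm_j\le\frac{m_k}{1-\beta}\,\sup_{j\ge k}\tau_j=o(m_k).$$

**Case b):** Subtract $E_kM_kx^{k+1}$ from both sides of (4.1) and use $M_{k+1}x^{k+1}=v^{k+1}+o(m_k)$. This gives
$$\bar M_kx^{k+1}=-E_ks_u^k-E_k(M_k-M_{k+1})x^{k+1}+o(m_k). \tag{4.2}$$
Here $\|E_ks_u^k\|=\|s_u^k\|\,\|E_kz^k\|=o(m_k)$, and $\|\bar M_k^{-1}\|\le\kappa$ for large $k$. By b) there is thus a constant $c<1$ with $e_{k+1}\le c\,e_{k+1}+o(m_k)$, and the claim follows. ∎

#### 4.2.2. Results.

The first theorem contains [10, Theorem 4.16] and extends it to r-linearly convergent runs.

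**Theorem 4.3.** *Let Assumption 3.1 hold. Consider an infinite run of Algorithm 1 with $\sigma_{\min},\sigma_{\max}\in(0,2)$ and compact $E_0$ that satisfies a) or b).*

*1) If $q^k\to\bar q$ q-linearly, then $q^k\to\bar q$ q-superlinearly.*

*2) The same conclusion holds if $q^k\to\bar q$ only r-linearly.*

*Proof.* **Proof of 1):** Take $m_k=e_k$ in Proposition 4.2.

**Proof of 2):** Let $e_k=O(\beta^k)$ with $\beta\in(0,1)$. The numbers $m_k:=\sup_{i\ge0}\beta^{-i}e_{k+i}$ are finite and positive, and
$$m_k=\max\{e_k,\ m_{k+1}/\beta\}. \tag{4.3}$$
Hence Proposition 4.2 applies, and $\tau_k:=\sup_{j\ge k}e_{j+1}/m_j$ tends to zero. Since $m_{k+i}\le\beta^im_k$, we obtain
$$m_{k+1}=\sup_{i\ge0}\beta^{-i}e_{k+i+1}\le\tau_k\sup_{i\ge0}\beta^{-i}m_{k+i}\le\tau_km_k .$$
As soon as $\tau_k<\beta$, (4.3) forces $m_k=e_k$, and so $e_{k+1}\le\tau_ke_k$. ∎

The second theorem is [10, Theorem 4.17].

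**Theorem 4.4.** *Let Assumption 3.2 hold and let $\sigma_{\min},\sigma_{\max}\in(0,2)$.*

*1) There are $\delta,\varepsilon>0$ with the following property. If $\|q^0-\bar q\|<\delta$, $\|E_0\|<\varepsilon$ and $E_0$ is compact, then Algorithm 1 is well-defined, and it either stops or its iterates converge q-superlinearly to $\bar q$.*

*2) Suppose also that $F$ has a Gâteaux derivative near $\bar u$ that is continuous at $\bar u$. This is the case, for example, if $F$ has a Hölder continuous Fréchet derivative near $\bar u$. Then 1) also holds with $\|B_0-F'(u^0)\|<\varepsilon$ in place of $\|E_0\|<\varepsilon$.*

*Proof.* **Proof of 1):** Take $\delta,\varepsilon$ from Theorem 4.1 with $\beta=1/2$. The algorithm is then well-defined, and an infinite run converges q-linearly. For large $k$ it satisfies $\|E_k(M_k-M_{k+1})\|\le2C_M\theta=1/(4\kappa)$. Thus b) holds, and part 1) of Theorem 4.3 applies.

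**Proof of 2):** Take $\delta,\varepsilon$ from 1). By (2.1), the Gâteaux derivative at $\bar u$ equals $A$. By Lemma 3.3, $u^0\to\bar u$ as $q^0\to\bar q$. After decreasing $\delta$, the derivative $F'(u^0)$ therefore exists and $\|F'(u^0)-A\|<\varepsilon/2$. Then $\|B_0-F'(u^0)\|<\varepsilon/2$ implies $\|E_0\|<\varepsilon$, so the claim holds with the constants $\delta$ and $\varepsilon/2$. ∎

*Remark 4.5.*

1) The proof of Theorem 4.4 uses only case b) of Proposition 4.2. Once linear convergence is known, the superlinear rate thus comes from Lemma 2.3 and (4.2) alone.

2) The estimate $E_kv^k=o(m_k)$ in case a) does not use any invertibility. With $m_k=e_k$ it gives $E_kM_kx^k=o(e_k)$, so [10, Theorem 4.14] is recovered as well.

## 5. Conclusion and outlook.

Under the hypotheses of [10], both superlinear convergence theorems for the hybrid method follow from the identities (3.1) and (3.2) and the explicit solution (2.3) of the latter. In Theorem 4.3, the same argument reduces the required a priori rate from q-linear to r-linear.

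The proof is qualitative, because compactness of $E_0$ is used without any modulus. It would be interesting to see whether (2.3) yields explicit rates when the decay of the approximation numbers of $E_0$ and the order of semismoothness are prescribed.

## References

[1] F. J. Aragón Artacho, A. Belyakov, A. L. Dontchev, and M. López, *Local convergence of quasi-Newton methods under metric regularity*, Comput. Optim. Appl., 58 (2014), pp. 225–247.

[2] C. G. Broyden, J. E. Dennis, and J. J. Moré, *On the local and superlinear convergence of quasi-Newton methods*, J. Inst. Math. Appl., 12 (1973), pp. 223–245.

[3] J. E. Dennis, *On the convergence of Broyden's method for nonlinear systems of equations*, Math. Comp., 25 (1971), pp. 559–567.

[4] J. E. Dennis and J. J. Moré, *A characterization of superlinear convergence and its application to quasi-Newton methods*, Math. Comp., 28 (1974), pp. 549–560.

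[5] A. Griewank, *The local convergence of Broyden-like methods on Lipschitzian problems in Hilbert spaces*, SIAM J. Numer. Anal., 24 (1987), pp. 684–705.

[6] J. Han and D. Sun, *Newton and quasi-Newton methods for normal maps with polyhedral sets*, J. Optim. Theory Appl., 94 (1997), pp. 659–676.

[7] C. T. Kelley and E. W. Sachs, *A new proof of superlinear convergence for Broyden's method in Hilbert space*, SIAM J. Optim., 1 (1991), pp. 146–150.

[8] S. Kwapień and J. Mycielski, *On the Kaczmarz algorithm of approximation in infinite-dimensional spaces*, Studia Math., 148 (2001), pp. 75–86.

[9] F. Mannel and A. Rund, *A hybrid semismooth quasi-Newton method for nonsmooth optimal control with PDEs*, Optim. Eng., 22 (2021), pp. 2087–2125.

[10] F. Mannel and A. Rund, *A hybrid semismooth quasi-Newton method for structured nonsmooth operator equations in Banach spaces*, preprint; journal version in J. Convex Anal., 29 (2022), pp. 183–204.

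[11] E. W. Sachs, *Broyden's method in Hilbert space*, Math. Program., 35 (1986), pp. 71–82.

[12] R. Szwarc, *Kaczmarz algorithm in Hilbert space and tight frames*, arXiv:math/0509236, 2005.

[13] M. Ulbrich, *Semismooth Newton Methods for Variational Inequalities and Constrained Optimization Problems in Function Spaces*, SIAM, 2011.
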